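\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rdl}{\mathcal{N}_{ui}^{\mathrm{Rdl}}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\T}{\mathrm{T}}

\title{A Counting Proof of Consistency for Radial Neighborhood Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

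\begin{document}
\maketitle

\begin{abstract}
The Radial Neighborhood Estimator (RNE) of Zhang and Qiu predicts a rating by a kernel average over similar users and similar items. Their main result states that an oracle RNE and a practical RNE are both consistent at bandwidths of order $(mn)^{-1/2}\pi^{-1}$, where the matrix is $n\times m$ and $\pi$ is the sampling rate. We give a short proof with no kernel density calculations and no expansion of the kernel. The oracle case is a comparison of near and far cells. The practical case rests on one union bound over the level sets of the weights. The result is false as printed, so some hypotheses must be added. For a class of kernels that includes the Gaussian, we obtain both conclusions at the original bandwidth under the regularity conditions on which the original argument relies. The density condition among them can be dropped for typical entries of matrices of rank at most three, given eight noise moments. In rank four the practical RNE can fail at this bandwidth, and the same proof supplies larger bandwidths that work in every fixed rank.
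\end{abstract}

\section{Introduction}

A recommender system observes a small, noisy part of a matrix of ratings and must predict the rest. Low-rank methods fit the whole matrix at once \citep{candes,mazumder}. Neighborhood methods predict each entry from similar rows or columns \citep{goldberg,li,sadhukhan}. \citet{zq}, henceforth ZQ, combine the two views in the Radial Neighborhood Estimator. Their main result has two parts. An oracle RNE, which knows the latent distances and the noiseless ratings, converges to the true rating (ZQ, Theorem~2). The practical RNE, which knows neither, converges to the oracle (ZQ, Theorem~3).

Two difficulties arise in proving this. The practical weights are computed from the same ratings that they multiply, so they depend on the noise. In addition, the prescribed bandwidth is far smaller than the error in the estimated distances, so the practical weights need not be close to the oracle weights. The argument of ZQ, the only one we know, computes the moments of a kernel density estimator and of the bias and noise terms, and then expands the practical weights around the oracle weights. It treats the weights as independent of the noise, and its expansion is not valid at this bandwidth.

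This article makes three contributions. First, we prove consistency of the oracle by a count that takes one paragraph. Second, we treat the practical RNE directly. The level sets of its weights are staircases, and there are few enough staircases to bound the noise on all of them at once. Enough cells are averaged even at a tiny bandwidth, because many corrected distances are exactly zero. Third, we show that the printed statements cannot be proved without further hypotheses: the oracle fails at isolated entries, and the practical RNE can fail at every entry of a matrix of rank four. Section~\ref{sec:theory} lists each difference between our hypotheses and the printed ones.

Section~\ref{sec:method} gives the model, the estimators and the related work. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in Section~\ref{sec:appendix}.

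\section{Method}\label{sec:method}

\subsection{Latent factor model}

The rating of item $j\in[m]$ by user $v\in[n]$ is $a_{v,j}=z_{v,j}+\epsilon_{v,j}$. It is observed when $\delta_{v,j}=1$, and $\Omega$ is the set of observed cells. The matrix $\bZ=(z_{v,j})$ has rank $k$ and singular value decomposition $\bP\bTheta\bQ^{\T}$. Writing $\bP_{(v)}$ and $\bQ_{(j)}$ for rows, the latent factors are $\bx_v=\bP_{(v)}\bTheta$ and $\by_j=\bQ_{(j)}\bTheta$.

We estimate one target entry $z_{u,i}$ as $n\to\infty$. The matrix, the target and the sampling rate may vary with $n$. The noise distribution and all constants are fixed. We regard $\bZ$ as nonrandom, conditioning on the latent factors if they are random. ``With high probability'' means with probability tending to one.

\begin{assu}\label{a:noise}
The $\delta_{v,j}$ are i.i.d.\ Bernoulli$(\pi)$, and $n\pi^2/\log n\to\infty$. Independently of them, the $\epsilon_{v,j}$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and a finite absolute moment of order $p\geqslant4$.
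\end{assu}

\begin{assu}\label{a:rank}
The rank $k\geqslant1$ is fixed, $m\asymp n$, and $|z_{v,j}|\leqslant B$. The entries of $\bP$ and $\bQ$ are uniformly $O(n^{-1/2})$.
\end{assu}

\subsection{Distance measures}

The latent distances are $d_{u,v}=m^{-1/2}\|\bx_u-\bx_v\|_2$ and $d_{i,j}=n^{-1/2}\|\by_i-\by_j\|_2$. Since $\bQ$ has orthonormal columns, $d_{u,v}^2=m^{-1}\sum_j(z_{u,j}-z_{v,j})^2$, and likewise for items. We say that a cell $(v,j)$ lies \emph{within} $r$ if $\max(d_{u,v},d_{i,j})\leqslant r$, and \emph{beyond} $r$ otherwise. The following bound is due to ZQ, and we include its proof.

\begin{prop}\label{p:lip}
Under Assumption~\ref{a:rank}, $|z_{v,j}-z_{u,i}|\leqslant L\max(d_{u,v},d_{i,j})$ for a constant $L$.
\end{prop}

Let $\I_{uv}$ be the set of items rated by both $u$ and $v$, and let $\U_{ij}$ be the set of users who rated both $i$ and $j$. Given a variance estimate $\widehat\sigma^2$, put
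\begin{align*}
\widehat d_{u,v}^2&=\frac1{|\I_{uv}|}\sum_{j\in\I_{uv}}(a_{u,j}-a_{v,j})^2,
& s_v&=\sqrt{(\widehat d_{u,v}^2-2\widehat\sigma^2)_+},\\
\widehat d_{i,j}^2&=\frac1{|\U_{ij}|}\sum_{v\in\U_{ij}}(a_{v,i}-a_{v,j})^2,
& t_j&=\sqrt{(\widehat d_{i,j}^2-2\widehat\sigma^2)_+}.
\end{align*}
ZQ do not specify what to do with a negative radicand, and we take its positive part. Empty overlaps may be handled in any way, since with high probability there are none. The error in a squared distance is of order
\[
\tau=\pi^{-1}(m+n)^{-1/2}\to0.
\]
(Theorem~1 of ZQ asserts the smaller order $\tau/\sqrt n$. The central limit theorem in the proof of Lemma~\ref{l:many} contradicts this already for two equal rows of $\bZ$.)

A local average can succeed only if the target has neighbors. We express this by a count.

\begin{assu}\label{a:mass}
There are constants $c,D>0$ such that, for all $r\in[\sqrt\tau,1]$,
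\[
|\{v:d_{u,v}\leqslant r\}|\geqslant cr^Dn,\qquad |\{j:d_{i,j}\leqslant r\}|\geqslant cr^Dm.
\]
\end{assu}

Part (a) below is the setting in which ZQ carry out their calculations. Part (b) shows that, for a typical target, Assumption~\ref{a:mass} already follows from low rank.

\begin{prop}\label{p:mass}
(a) Suppose that the $d_{u,v}$, $v\ne u$, are i.i.d., that the $d_{i,j}$, $j\ne i$, are i.i.d., and that $(d_{u,v},d_{i,j})$ has a density bounded below by a positive constant on a fixed square $[0,r_0]^2$. Then Assumption~\ref{a:mass} holds with $D=1$ with high probability.

(b) Under Assumption~\ref{a:rank}, for every $\eta>0$ there is $c>0$ such that Assumption~\ref{a:mass} holds with $D=k$ for all but a fraction $\eta$ of the targets.
\end{prop}

\subsection{Radial neighbors and the two estimators}

For a fixed integer $\beta\geqslant1$, the radial neighbor set is
\[
\Rdl=\{(v,j)\in\Omega:\ |\I_{uv}|\geqslant\beta\ \text{ or }\ |\U_{ij}|\geqslant\beta\}.
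\]
The oracle RNE and the practical RNE are
\[
\widehat z_{u,i}=\frac{\sum_{\Rdl}K(d_{u,v}/h_1,d_{i,j}/h_2)\,z_{v,j}}{\sum_{\Rdl}K(d_{u,v}/h_1,d_{i,j}/h_2)},
\qquad
\widetilde z_{u,i}=\frac{\sum_{\Rdl}K(s_v/h_1,t_j/h_2)\,a_{v,j}}{\sum_{\Rdl}K(s_v/h_1,t_j/h_2)}.
\]
ZQ display the oracle with the unscaled distances $\|\bx_u-\bx_v\|_2$ and $\|\by_i-\by_j\|_2$. This amounts to using the bandwidths $h_1/\sqrt m$ and $h_2/\sqrt n$, and Theorem~\ref{t:oracle} covers both versions. Multiplying $K$ by a constant changes neither estimator.

\begin{assu}\label{a:kernel}
The kernel $K:[0,\infty)^2\to(0,1]$ is nonincreasing in each argument, $K(a,b)=K(b,a)$, and $K(a,0)\leqslant C_KK(a,1)$ for a constant $C_K$. Moreover,
\[
\phi(\Lambda):=\sup_{y\geqslant1}\frac{K(\Lambda y,0)}{K(y,y)}=o(\Lambda^{-2D})\qquad\text{as }\Lambda\to\infty.
\]
\end{assu}

The Gaussian kernel $e^{-(a^2+b^2)/2}$, which ZQ use, qualifies for every $D$, since $\phi(\Lambda)=e^{1-\Lambda^2/2}$ for $\Lambda\geqslant\sqrt2$. The kernel $(1+a^2+b^2)^{-\alpha}$ qualifies when $\alpha>D$. For $D=1$ this is exactly the condition that it be integrable.

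\subsection{Related methods}

Apart from ZQ, the closest work is the two-sided nearest neighbor method of \citet{sadhukhan}. It uses the same corrected distances with hard thresholds. Its error bounds are stated for sub-Gaussian noise and for thresholds above the distance error, whereas the bandwidth of ZQ lies far below that error. Earlier analyses of smoothing with estimated distances include \citet{zlz} for graphons and \citet{li} for blind regression. The dependence between weights and noise is often removed by sample splitting \citep{yu} or by a leave-one-out construction \citep{aalipur}. Both devices change the estimator.

Our tools have established sources. Replacing densities by the masses of balls is standard in distribution-free kernel regression \citep{devroye,greblicki}, and Proposition~\ref{p:mass}(b) is a Vitali covering argument. The practical weights form a bivariate monotone matrix up to permutations. The low complexity of that class underlies the results of \citet{shah} and \citet{mao}, where it describes the signal. Obtaining an exponential inequality from finitely many moments through a pointwise bound on the exponential is in the spirit of \citet{catoni}. The lower-tail inequality in Lemma~\ref{l:overlap} is that of \citet{maurer}.

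\section{Theoretical results}\label{sec:theory}

We use three lemmas. Lemma~\ref{l:overlap} shows that every observed cell is a radial neighbor and that no distant user appears close. Lemma~\ref{l:many} shows that the distance is underestimated for a nonvanishing fraction of the nearby users. When $r^2=\tau$, these users have $s_v=0$. Both lemmas hold for items by symmetry. Lemma~\ref{l:stairs} bounds the noise for all possible weights simultaneously. Sums without a stated range run over all $mn$ cells.

\begin{lem}\label{l:overlap}
Let Assumptions~\ref{a:noise} and~\ref{a:rank} hold.

(a) Uniformly over $v\ne u$, $|\I_{uv}|=\{1+o_p(1)\}m\pi^2$. Hence $\Rdl=\Omega$ with high probability.

(b) If $\widehat\sigma^2\pto\sigma^2$, then $\max_v(d_{u,v}^2-s_v^2)_+\pto0$.
\end{lem}

\begin{lem}\label{l:many}
Let Assumptions~\ref{a:noise} and~\ref{a:rank} hold, and let $\widehat\sigma^2-\sigma^2=o_p(\tau)$. For a nonrandom $r\to0$ with $r^2\geqslant\tau$, put
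\[
V=\{v:d_{u,v}\leqslant r\},\qquad V^*=\{v\in V:s_v^2\leqslant r^2-\tau\}.
\]
If $|V|\to\infty$, then $|V|/|V^*|=O_p(1)$.
\end{lem}

\begin{lem}\label{l:stairs}
Let the $\xi_{v,j}$ be independent and centered with $\E\xi_{v,j}^2\leqslant C\pi$, let $\lambda>0$ be nonrandom, and let $K$ satisfy Assumption~\ref{a:kernel}. With high probability, every matrix of the form $w_{v,j}=K(b_v,b'_j)$ satisfies
\begin{equation}\label{e:stairs}
\Big|\sum w_{v,j}\xi_{v,j}\Big|\leqslant C\lambda\pi\sum w_{v,j}+\lambda^{p-1}\sum|\xi_{v,j}|^p
+\frac{3\log(m+n)}{\lambda}\Big(\sum_v\max_jw_{v,j}+\sum_j\max_vw_{v,j}\Big).
\end{equation}
\end{lem}

We now state the consistency of the two estimators. Of the lemmas, Theorem~\ref{t:oracle} uses only Lemma~\ref{l:overlap}(a). The bandwidths may depend on the data in Theorem~\ref{t:oracle} and in case (i) of Theorem~\ref{t:practical}.

\begin{theo}\label{t:oracle}
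Let Assumptions~\ref{a:noise}--\ref{a:kernel} hold. If $h_1,h_2\pto0$ and $h_1/h_2$ stays between two positive constants, then $\widehat z_{u,i}-z_{u,i}\pto0$.
\end{theo}

\begin{theo}\label{t:practical}
Let Assumptions~\ref{a:noise}--\ref{a:kernel} hold, with $\widehat\sigma^2-\sigma^2=o_p(\tau)$ and $h_1=h_2=h$. Put $q=D(p+1)/(p-1)$. Then $\widetilde z_{u,i}-z_{u,i}\pto0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $q<4$ and $h=O_p(\sqrt\tau)$;
\item[(ii)] $h$ is nonrandom, $h\to0$, and $n\pi h^q/\log n\to\infty$.
\end{enumerate}
\end{theo}

Since $(mn)^{-1/2}\pi^{-1}\asymp\tau/\sqrt n$, the two conclusions of ZQ follow at once.

\begin{coro}\label{c:main}
Let Assumptions~\ref{a:noise}--\ref{a:kernel} hold, and let both $|\widehat\sigma-\sigma|$ and $h_1=h_2$ be $O_p(m^{-1/2}n^{-1/2}\pi^{-1})$. Then $\widehat z_{u,i}-z_{u,i}\pto0$. If $q<4$, then also $\widetilde z_{u,i}-\widehat z_{u,i}\pto0$.
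\end{coro}

By Proposition~\ref{p:mass}, the condition $q<4$ holds in the following settings.
\begin{center}
\begin{tabular}{lccc}
\toprule
Setting & $D$ & $p$ & $q$\\
\midrule
Positive distance density, as in the proofs of ZQ & $1$ & $4$ & $5/3$\\
Rank at most two, typical target & $2$ & $4$ & $10/3$\\
Rank three, typical target & $3$ & $8$ & $27/7$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Comparison with the printed statements.}
Three of our hypotheses are absent from the theorems of ZQ but are needed in their proofs. They compute the variance of $\epsilon^2$, which requires a fourth moment. The bound in their Lemma~2 tends to zero for every tolerance only when $n\pi^2/\log n\to\infty$. They divide by a kernel integral of the distance density near the origin and treat it as of order one, and Assumption~\ref{a:mass} is our counting version of this.

The other additions are ours. We require $\sigma>0$, take positive parts, and impose the shape conditions of Assumption~\ref{a:kernel}. Some condition on $K$ beyond theirs is necessary, because a compactly supported kernel can make the oracle $0/0$ at the bandwidths they allow. We also fix $k$, where they write $k\ll\min(m,n)$. The rank enters our theorems only through $L$, so it may grow provided Proposition~\ref{p:lip} holds with $L$ bounded.

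We do not need their lower bound on the singular values or any derivative of $K$. We also omit their hypothesis $|\Rdl|=O_p(m^{-1}n^{-1}\pi^{-2})$. It would force $\Rdl$ to be empty when $n\pi\to\infty$, and their Lemma~2 indicates that the reciprocal order is meant.

\section{Counterexamples}\label{sec:examples}

Both examples take $m=n$, $\pi=1/2$, the Gaussian kernel, uniform $\pm1$ noise and $\widehat\sigma=\sigma=1$. Both satisfy Assumptions~1--4 of ZQ, and $|\Rdl|=O(mn\pi^2)$. The first shows that Assumption~\ref{a:mass} cannot be deleted from Corollary~\ref{c:main}. The second shows the same for the condition $q<4$.

\begin{example}[An isolated target]
Let $z_{v,j}=b_vb_j$, where $b_1=2$ and all other $b_v$ equal $1$. With probability $1/2$ the cell $(1,1)$ is missing. In that case $\widehat z_{1,1}\leqslant2$ at every bandwidth, whereas $z_{1,1}=4$.
\end{example}

\begin{example}[Rank four]\label{x:four}
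Let $n=N^4$ with $N\geqslant2$. Index both users and items by the points of the grid $\{(\ell-\frac{N+1}2)/N:\ell\in[N]\}^4$, and let $z_{v,j}=\langle v,j\rangle$. Assumptions~\ref{a:noise}--\ref{a:kernel} hold at every target with $D=4$. Nevertheless, for every nonrandom $h_1=h_2=h$ with $h^2\sqrt n\log n\to0$,
\[
\liminf_{n\to\infty}\Pb\big(\widetilde z_{u,i}-\widehat z_{u,i}>1/2\big)>0.
\]
This includes the bandwidth $h=(mn)^{-1/2}\pi^{-1}=2/n$. The noise is bounded, so Theorem~\ref{t:practical}(ii) gives consistency for $h=n^{-\alpha}$ whenever $0<\alpha<1/4$. The exponent $1/4$ is therefore sharp here.
\end{example}

\section{Discussion}\label{sec:discussion}

The proof shows that the practical RNE averages over a radius of at least the order $\max(h,\sqrt\tau)$. At the bandwidth of ZQ, the smoothing comes from the truncation of the corrected distances at zero. Each observed column then offers at least about $n\pi\tau^{D/2}$ ratings from users with $s_v=0$. For fixed $\pi$ this number diverges exactly when $D<4$.

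We have not tried to minimize the moment conditions, and we do not treat nonmonotone kernels or nonuniform sampling. Like ZQ, we assume an accurate variance estimate without constructing one, although the accuracy $o_p(\tau)$ is weaker than theirs by almost a factor $\sqrt n$.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition~\ref{p:lip}}

We have $z_{v,j}-z_{u,i}=\langle\bx_v-\bx_u,\bQ_{(j)}\rangle+\langle\bP_{(u)},\by_j-\by_i\rangle$. Both $\|\bQ_{(j)}\|_2$ and $\|\bP_{(u)}\|_2$ are $O(\sqrt{k/n})$, so the Cauchy--Schwarz inequality gives the claim. \qed

\subsection{Proof of Proposition~\ref{p:mass}}

(a) Each marginal distribution function is at least $c'r$ on $[0,1]$, for some $c'>0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, each empirical distribution function is uniformly within $O_p(n^{-1/2})=o_p(\sqrt\tau)$ of its marginal. Take $c=c'/2$.

(b) The points $\bx_u/\sqrt m$ lie in the ball of radius $B$ in $\mathbb R^k$. Call $u$ bad if, for some $r_u\in(0,1]$, fewer than $cr_u^kn$ users are within $r_u$ of it. Select a bad user with the largest $r_u$, discard all bad users within $r_u$ of it, and repeat. The balls of radius $r_u/2$ around the selected points are disjoint and lie in a ball of radius $B+1/2$. Comparing volumes gives $\sum r_u^k\leqslant(2B+1)^k$ over the selected users. Hence at most $c(2B+1)^kn$ users are bad. The same holds for items, so $c=\eta/\{2(2B+1)^k\}$ suffices. \qed

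\subsection{Proof of Lemma~\ref{l:overlap}}

(a) For $v\ne u$, $|\I_{uv}|$ is binomial with mean $m\pi^2\gg\log n$. Apply Chernoff's bound and a union bound. Row $u$ is covered because $\I_{uu}\supseteq\I_{uv}$.

(b) The term $v=u$ is zero. For $v\ne u$, the variables $Y_j=\delta_{u,j}\delta_{v,j}(a_{u,j}-a_{v,j})^2$ are independent and nonnegative, with $\sum_j\E Y_j=m\pi^2(d_{u,v}^2+2\sigma^2)$ and $\sum_j\E Y_j^2\leqslant Cm\pi^2$. Since $e^{-x}\leqslant1-x+x^2/2$ for $x\geqslant0$, we have $\E e^{\lambda(\E Y_j-Y_j)}\leqslant e^{\lambda^2\E Y_j^2/2}$ for $\lambda>0$. For fixed $\eta>0$, the choice $\lambda=\eta/C$ gives
\[
\Pb\Big\{\sum_jY_j\leqslant m\pi^2(d_{u,v}^2+2\sigma^2-\eta)\Big\}\leqslant e^{-\eta^2m\pi^2/(2C)}=o(1/n).
\]
A union bound, part (a) and $d_{u,v}\leqslant2B$ now give $\widehat d_{u,v}^2\geqslant d_{u,v}^2+2\sigma^2-o_p(1)$ uniformly over $v\ne u$. \qed

\subsection{Proof of Lemma~\ref{l:many}}

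For $v\in V\setminus\{u\}$, write $\Delta_j=z_{u,j}-z_{v,j}$ and $e_j=\epsilon_{u,j}-\epsilon_{v,j}$. Then
\[
\frac{|\I_{uv}|}{\pi\sqrt m}\big(\widehat d_{u,v}^2-2\sigma^2-d_{u,v}^2\big)=T_v+R_v,
\]
where
\[
T_v=\frac1{\pi\sqrt m}\sum_j\delta_{u,j}\delta_{v,j}(e_j^2-2\sigma^2),\qquad
R_v=\frac1{\pi\sqrt m}\sum_j\delta_{u,j}\delta_{v,j}(2\Delta_je_j+\Delta_j^2-d_{u,v}^2).
\]
The remainder $R_v$ has mean zero and variance at most $(8\sigma^2+4B^2)r^2\to0$. Call $v$ \emph{low} if $T_v+R_v<-4$. With high probability, $0<|\I_{uv}|\leqslant2m\pi^2$ for all $v\ne u$, and $2|\widehat\sigma^2-\sigma^2|\leqslant\tau$. On this event every low user belongs to $V^*$, because
\[
\widehat d_{u,v}^2-2\widehat\sigma^2\leqslant r^2-\frac2{\pi\sqrt m}+\tau\leqslant r^2-\tau.
\]

Fix $\ell$, and for each $n$ take any $\ell$ users from $V\setminus\{u\}$. Put $\kappa=\mathrm{Var}(\epsilon^2)$. Their $T_v$ have variances $2\kappa+4\sigma^4$ and covariances $\pi\kappa$. They form a sum of $m$ i.i.d.\ centered vectors, and Lindeberg's condition holds since, for each $\eta>0$,
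\[
\E\big[(e_1^2-2\sigma^2)^2\,\mathbf 1\{|e_1^2-2\sigma^2|>\eta\pi\sqrt m\}\big]\to0.
\]
Along any subsequence on which $\pi$ converges, the vector of the $T_v+R_v$ therefore converges in law to $(aG_0+bG_1,\ldots,aG_0+bG_\ell)$. Here the $G$'s are independent standard normal variables, $0\leqslant a\leqslant\sqrt\kappa$ and $b\geqslant2\sigma^2$. The users were arbitrary, so the probability that none of them is low is at most $\eta_\ell+o(1)$, uniformly in their choice, where
\[
\eta_\ell=\Pb\big\{2\sigma^2\min(G_1,\ldots,G_\ell)\geqslant-4-\sqrt\kappa\,|G_0|\big\}\to0\qquad(\ell\to\infty).
\]

Form $\lfloor(|V|-1)/\ell\rfloor$ disjoint groups of $\ell$ such users. By Markov's inequality, at least half of the groups contain a low user with probability at least $1-2\eta_\ell-o(1)$. Thus $\limsup\Pb(|V|/|V^*|>3\ell)\leqslant2\eta_\ell$. \qed

\subsection{Proof of Lemma~\ref{l:stairs}}

For every real $x$ we have $e^{x-|x|^p}\leqslant1+x+x^2$. Indeed, $e^x\leqslant1+x+x^2$ for $x\leqslant1$, and the left side is at most one for $x>1$. Hence, for any fixed set $S$ of cells,
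\[
\E\exp\Big(\pm\lambda\sum_S\xi_{v,j}-\lambda^p\sum|\xi_{v,j}|^p\Big)\leqslant\exp(C\lambda^2\pi|S|).
\]
Let $\ell$ be the number of rows plus the number of columns that $S$ meets. By Markov's inequality, \eqref{e:stairs} fails for $w=\mathbf 1_S$ with probability at most $2(m+n)^{-3\ell}$.

Call $S$ a \emph{staircase} if its row sections $S_v=\{j:(v,j)\in S\}$ are totally ordered by inclusion. Label each row $v$ that it meets by $|S_v|$, and each column $j$ that it meets by $\min\{|S_v|:j\in S_v\}$. A cell belongs to $S$ exactly when its row and column are both labeled and the row label is at least the column label. The labels lie in $[m]$, so there are at most $(m+n)^{2\ell}$ staircases for each $\ell$. Since $\sum_{\ell\geqslant2}2(m+n)^{-\ell}\to0$, with high probability \eqref{e:stairs} holds for the indicators of all staircases.

If $w_{v,j}=K(b_v,b'_j)$, each level set $\{w>\theta\}$ is a staircase because $K$ is monotone. Integrating \eqref{e:stairs} for these sets over $0<\theta<1$ gives \eqref{e:stairs} for $w$. \qed

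\subsection{Proof of Theorem~\ref{t:oracle}}

Put $h=\min(h_1,h_2)$, and let $A\geqslant1$ be a constant with $\max(h_1,h_2)\leqslant Ah$. Fix $\rho\in(0,1)$ and $\Lambda>1$, and set $r=\rho/(A\Lambda)$. With high probability $h\leqslant r$ and $\Rdl=\Omega$. By Assumption~\ref{a:mass} and Chebyshev's inequality for binomial counts, with high probability at least a fraction $c^2r^{2D}/2$ of $\Omega$ lies within $r$.

Each cell within $r$ has weight at least $K(r/h,r/h)$. Each cell beyond $\rho$ has weight at most $K(\Lambda r/h,0)\leqslant\phi(\Lambda)K(r/h,r/h)$. By Proposition~\ref{p:lip},
\[
|\widehat z_{u,i}-z_{u,i}|\leqslant L\rho+2B\,\frac{\phi(\Lambda)}{c^2r^{2D}/2}
=L\rho+\frac{4B}{c^2}\Big(\frac A\rho\Big)^{2D}\Lambda^{2D}\phi(\Lambda).
\]
Choose $\rho$ small and then $\Lambda$ large. \qed

\subsection{Proof of Theorem~\ref{t:practical}}

Set $r=\sqrt\tau$ in case (i), and $r=\max(h,\sqrt\tau)$ in case (ii). In both cases $r\to0$ is nonrandom, $0\leqslant r^2-\tau\leqslant h^2$, $h=O_p(r)$, and
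\[
\omega:=\Big(\frac{\log n}{n\pi r^q}\Big)^{1/2}\to0.
\]
In case (i) the last claim holds because, with $q'=\max(q,2)<4$, we have $n\pi r^q\geqslant n\pi\tau^{q'/2}\geqslant n(m+n)^{-q'/4}$ for large $n$. Define $w_{v,j}=K(s_v/h,t_j/h)$ for all cells, observed or not, and let $W=\sum w_{v,j}$.

\emph{Total weight.} By Assumption~\ref{a:mass}, $|V|\geqslant cnr^D\geqslant cn\pi r^q\to\infty$, and likewise for items. Lemma~\ref{l:many} gives a set $V^*$ of users with $s_v\leqslant h$ and a set $J^*$ of items with $t_j\leqslant h$. Since $W\geqslant K(1,1)|V^*||J^*|$,
\begin{equation}\label{e:mass}
\frac1{|V^*|}+\frac1{|J^*|}=O_p\Big(\frac1{nr^D}\Big),\qquad \frac{mn}W=O_p(r^{-2D}).
\end{equation}

\emph{Bias.} Fix $\rho>0$. By Lemma~\ref{l:overlap}(b), with high probability every cell beyond $2\rho$ has $\max(s_v,t_j)>\rho$. Its weight is then at most $\phi(\rho/h)=o_p(r^{2D})$. By \eqref{e:mass}, these cells have total weight $o_p(W)$. On all other cells $|z_{v,j}-z_{u,i}|\leqslant2L\rho$. As $\rho$ is arbitrary,
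\begin{equation}\label{e:bias}
\sum w_{v,j}(z_{v,j}-z_{u,i})=o_p(W).
\end{equation}

\emph{Noise and sampling.} Let $\xi_{v,j}$ be either of the arrays
\[
\delta_{v,j}-\pi\qquad\text{or}\qquad\delta_{v,j}(a_{v,j}-z_{u,i})-\pi(z_{v,j}-z_{u,i}).
\]
Each has independent centered entries whose second and $p$th absolute moments are $O(\pi)$. In particular, $\sum|\xi_{v,j}|^p=O_p(mn\pi)$. For every $j'\in J^*$, Assumption~\ref{a:kernel} gives $\max_jw_{v,j}\leqslant K(s_v/h,0)\leqslant C_Kw_{v,j'}$. Hence $\sum_v\max_jw_{v,j}\leqslant C_KW/|J^*|$, and similarly $\sum_j\max_vw_{v,j}\leqslant C_KW/|V^*|$.

Apply Lemma~\ref{l:stairs} with $\lambda=\omega r^{q-D}$. By \eqref{e:mass} and the identity $(q-D)(p-1)=2D$,
\begin{equation}\label{e:noise}
\frac{|\sum w_{v,j}\xi_{v,j}|}{\pi W}
=O_p\Big(\lambda+\frac{\lambda^{p-1}}{r^{2D}}+\frac{\log n}{\lambda n\pi r^D}\Big)
=O_p(\lambda+\omega^{p-1}+\omega)=o_p(1).
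\end{equation}
With high probability $\Rdl=\Omega$, and then \eqref{e:bias} and \eqref{e:noise} give
\[
\widetilde z_{u,i}-z_{u,i}
=\frac{\sum w_{v,j}\delta_{v,j}(a_{v,j}-z_{u,i})}{\sum w_{v,j}\delta_{v,j}}
=\frac{o_p(\pi W)}{\pi W\{1+o_p(1)\}}=o_p(1).
\]
\qed

\subsection{Proof of the claims in Example~\ref{x:four}}

Let $\bX$ be the $n\times4$ matrix of grid points. Then $\bZ=\bX\bX^{\T}$ and $\bX^{\T}\bX=n\gamma\mathbf I_4$, with $\gamma=(1-N^{-2})/12\in[1/16,1/12]$. Thus $\bP=\bQ=\bX/\sqrt{n\gamma}$, the four singular values equal $n\gamma$, and
\[
d_{u,v}^2=\gamma\|v-u\|_2^2=\gamma\|g_v\|_2^2/\sqrt n,\qquad g_v=N(v-u)\in\mathbb Z^4.
\]
For $r\leqslant1$, at least $r^4n$ grid points satisfy $\|v-u\|_\infty\leqslant r$, and these have $d_{u,v}\leqslant r$. This verifies the assumptions, and Theorem~\ref{t:oracle} gives $\widehat z_{u,i}-z_{u,i}\pto0$.

For a constant $A\geqslant1$, put $M_v=\max(\gamma\|g_v\|_2^2,A)$. For $v\ne u$, the quantity $|\I_{uv}|(\widehat d_{u,v}^2-2-d_{u,v}^2)$ has mean zero and is a sum of $n$ independent, uniformly bounded terms. By Hoeffding's inequality, its absolute value exceeds $M_v\sqrt n/32$ with probability at most $2e^{-c_0M_v^2}$, for an absolute constant $c_0>0$. By dominated convergence over $\mathbb Z^4$, we may fix $A$ so that these probabilities sum to at most $1/8$ for every $n$. The same applies to items. Hence, for large $n$ and with probability at least $1/2$, all overlaps have size at least $n/8$ and
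\[
|\widehat d_{u,v}^2-2-d_{u,v}^2|\leqslant M_v/(4\sqrt n)\qquad\text{for all }v\ne u,
\]
together with the corresponding bounds for items.

Let $\mathcal B$ be the set of cells with $d_{u,v}^2,d_{i,j}^2\leqslant A/\sqrt n$. Let $\mathcal E$ be the event that $(u,i)$ is missing and every other cell of $\mathcal B$ is observed with noise $+1$. The size of $\mathcal B$ is bounded, so $\Pb(\mathcal E)\geqslant4^{-|\mathcal B|}$ is bounded away from zero. The conditional law given $\mathcal E$ is obtained by overwriting the cells of $\mathcal B$. On the event of the preceding paragraph, this changes each $\widehat d^2$ by $O(1/n)$. So, given $\mathcal E$, with probability at least $1/2$ we have $|s_v^2-d_{u,v}^2|\leqslant M_v/(3\sqrt n)$ for all users, and likewise for items.

In that case every cell outside $\mathcal B$ has $s_v^2+t_j^2\geqslant2A/(3\sqrt n)$. If $v$ is adjacent to $u$ in the grid, the observed cell $(v,i)\in\mathcal B$ has $t_i=0$ and $s_v^2\leqslant(\gamma+A/3)/\sqrt n\leqslant A/(2\sqrt n)$. The share of the weight outside $\mathcal B$ is therefore at most
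\[
n^2\exp\{-A/(12\sqrt n\,h^2)\}\to0.
\]
All ratings are bounded, and every observed rating in $\mathcal B$ equals $z_{u,i}+1+o(1)$. Thus $\widetilde z_{u,i}-z_{u,i}=1+o(1)$ with probability at least $\Pb(\mathcal E)/2$. \qed

\end{document}
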